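# The Price of Submodular Upper Bounds in Weakly Associative Markov Random Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

The SoSPD algorithm of Fix, Wang and Zabih [12] handles a non-submodular clique by replacing it with a submodular upper bound. We ask how much this step costs when the bound is chosen perfectly, compared with the best polynomial-time algorithm for the same clique function. We study weakly associative MRFs with cliques given as tables. For any number of labels, we find the best bound under a natural worst-case metric, and show that LP rounding matches its guarantee without using any bound. For two labels, we determine the optimal approximation ratio γ of every clique function, assuming the Unique Games Conjecture. It is the largest factor by which sorting a list of sets into a chain can increase their total cost. For two labels, the best upper bound attains γ on cliques of size at most three and on cardinality-based cliques, but can give only γ² on a 2 × 2 patch. On cliques of size k its ratio is at most k^{3/2}γ², and can be γ²k^{1−o(1)}. It can be polynomial in k even when γ ≤ 1 + ε.

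## 1. Weakly associative MRFs

Consider a higher-order MRF with variables $\mathcal V$, labels $\mathcal L$ and energy

$$E(x)=U(x)+\sum_C f_C(x_C),\qquad U(x)=\sum_i f_i(x_i),\quad f_i\ge 0. \tag{1}$$

A clique function is **weakly associative** [12] if it is zero on constant labelings and positive on all others. All clique functions in this paper have this property and are given as tables. We write $k$ for the clique size.

SoSPD [12] minimizes (1) by expansion moves [5], each computed with sum-of-submodular (SoS) flow [16]. A move that is not submodular is first replaced, clique by clique, with a submodular upper bound. The resulting approximation ratio is $kf^{\max}/f^{\min}$, where $f^{\max}$ and $f^{\min}$ are the extreme costs of non-constant labelings. The choice of bound, and of a criterion for that choice, is left open in [12].

Our question is whether even the best bound is good enough. Answering it requires the optimal approximation ratio of an individual clique function, which $f^{\max}/f^{\min}$ does not determine.

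### 1.1. Summary of our results

For any number of labels, we compute the exact factor $\tau$ by which SoSPD can inflate the clique part of the energy. The bound that minimizes $\tau$ solves a linear program (Proposition 3). Rounding the LP relaxation of (1) achieves a factor $\gamma\le\tau$, whichever bound is used (Theorem 5).

Our main results concern two labels, where a clique function is a set function $g$. Given sets $S_1,\dots,S_m$, let $T_t$ contain the elements that lie in at least $t$ of them. We call $T_1\supseteq\dots\supseteq T_m$ the **sorted list**. We show that

$$\gamma(g)=\sup\frac{g(T_1)+\dots+g(T_m)}{g(S_1)+\dots+g(S_m)}, \tag{2}$$

over all lists of positive cost. Under the Unique Games Conjecture, it is NP-hard to beat this ratio, for every rational $g$ (Theorem 9). The same number is the max-flow min-cut gap of SoS flow with non-submodular capacities (Corollary 10).

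We then compare $\gamma$ with the ratio $\sigma$ of the best submodular upper bound. For two labels, SoSPD cannot guarantee less than $\sigma$. Table 1 gives the comparison.

| Binary clique function | Best upper bound |
|---|---|
| $k\le3$, or cardinality-based | $\sigma=\gamma$ |
| Certain $2\times2$ patches | $\sigma=\gamma^2$, for any value of $\gamma$ |
| Every function | $\gamma\le\sigma\le(k-1)^{3/2}\gamma^2$ |
| Certain large cliques | $\sigma=\Omega(\gamma^2k/\log^6k)$, with $\gamma$ arbitrarily large |
| Certain large cliques, for each fixed $0<\varepsilon\le1$ | $\gamma\le1+\varepsilon$ and $\sigma\ge k^{\Omega(\varepsilon)}$ |

*Table 1. Upper bounds compared with the optimal ratio.*

Section 2 covers earlier work and tools, Section 3 analyzes rounding, and Section 4 proves the entries of the table.

## 2. Related Work

### 2.1. Moves and upper bounds

Submodular overestimates of pairwise terms appear in [14, 17], and [11] studies higher-order bounds that are close to the clique function in norm. For pairwise energies, moves are known to be closely related to the LP relaxation. [17] analyzes expansions through the dual, and [18] designs moves that match rounding schemes for metric labeling. [19] compares expansion minima of Potts models with fractional solutions. Theorem 5 makes a comparison of this kind for general weakly associative cliques.

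### 2.2. Non-submodular cuts

With two labels, (1) is the hypergraph $s$–$t$ cut problem of [23], with possibly asymmetric splitting functions. The closest work to ours is [1, 4], which treats symmetric cardinality-based functions. These papers identify the best submodular upper bound and give matching Unique Games hardness results, in [4] for $k=4$. We treat every weakly associative function, and find that upper bounds can be far from optimal outside their class. [9] also uses the Lovász extension to approximate the convex closure, for a class of weakly submodular objectives.

Building on [21], Ene, Vondrák and Wu [10] convert LP integrality gaps into hardness. Their reduction leaves the value of the gap to be determined for each problem, which is the step we carry out.

### 2.3. Linear programming and rounding

The **local LP** chooses a distribution $\mu_i$ over labels for each variable, and a distribution $\mu_C$ with marginals $\mu_i$ for each clique. It minimizes the sum of the expected terms of (1).

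**Theorem 1** ([10]; see also [6, Theorem 3.4])**.** *Let $\mathcal B$ be a finite set of $[0,1]$-valued functions of binary variables that includes the Potts term $[a\ne b]$. Suppose that some nonnegatively weighted instance over $\mathcal B$ has optimum $s$ and local LP value $c>0$. Under the Unique Games Conjecture, it is NP-hard to approximate instances over $\mathcal B$ within any constant $1\le\rho<s/c$.*

A proof of the conjecture has been announced in [22]. We keep it as an explicit hypothesis.

The rounding of Kleinberg and Tardos [15] proceeds in independent rounds. Each round draws $\alpha\in\mathcal L$ and $\theta\in[0,1]$ uniformly, and gives label $\alpha$ to the still unlabeled variables of

$$S_{\alpha,\theta}=\{i:\mu_i(\alpha)\ge\theta\}.$$

The output $X$ satisfies $X_i\sim\mu_i$, and the law of $X_C$ depends only on the marginals of $\mu_C$.

For a vector $\phi$, write $\phi(S)=\sum_{i\in S}\phi_i$. We use two facts about a submodular function $h$.

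* **Lovász's inequality** [20]. Among random sets with marginals $p$, the threshold set $\{i:p_i\ge\theta\}$, with $\theta$ uniform, minimizes the expectation of $h$.
* **The greedy vector** [8]. If $h(\emptyset)=0$, the successive differences of $h$ along a maximal chain form a vector $\phi$ with $\phi(S)\le h(S)$ for all $S$, and with equality on the chain.

## 3. Rounding Without Upper Bounds

We first show that the inequality that controls SoSPD also controls rounding. We then restrict to two labels and prove that rounding is optimal.

### 3.1. The best upper bound

Let $x[S\leftarrow\alpha]$ be $x$ with the variables in $S$ relabeled $\alpha$.

**Definition 2.** *A **rule** $u$ for a clique function $f$ assigns to each labeling $x$ of $C$ and each label $\alpha$ a submodular function $u_{x,\alpha}(S)\ge f(x[S\leftarrow\alpha])$. Equality must hold at $S=\emptyset$ and $S=C$, and $u_{x,\alpha}$ must ignore the variables already labeled $\alpha$.*

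Rules always exist: add a large multiple of $|S\cap D|\,|D\setminus S|$ to $f(x[S\leftarrow\alpha])$, where $D=\{i:x_i\ne\alpha\}$.

We let SoSPD move only when the upper-bounded energy strictly decreases, and run it until no label gives a move. Its possible outputs are then the **fixed points** $\bar x$, which satisfy

$$\sum_{i\in S}\big[f_i(\alpha)-f_i(\bar x_i)\big]+\sum_C\big[u^C_{\bar x_C,\alpha}(S\cap C)-f_C(\bar x_C)\big]\ge0\qquad\forall\,\alpha,S. \tag{3}$$

For labelings $x,y$ of one clique, define

$$\Delta(x,y)=f(x)+\sum_\alpha\big[u_{x,\alpha}(y^{-1}(\alpha))-f(x)\big].$$

Let $\tau(f,u)$ be the maximum of $\Delta(x,y)/f(y)$ over all $x$ and all non-constant $y$. For constant $y$ we have $\Delta(x,y)=0$, so $\Delta(x,y)\le\tau(f,u)f(y)$ always holds.

**Proposition 3.** *Every fixed point $\bar x$ and every labeling $y$ satisfy*

$$E(\bar x)\le U(y)+\sum_C\tau(f_C,u^C)\,f_C(y_C).$$

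*For every $f$ and $u$, the coefficient $\tau(f,u)$ is best possible.*

*Proof.* For the inequality, sum (3) over $\alpha$ with $S=y^{-1}(\alpha)$.

For tightness, take a single clique and a pair $x,y$ attaining $\tau$. On each block $y^{-1}(\alpha)$, let $d$ be a greedy vector of the restriction of $u_{x,\alpha}-f(x)$. Note that $d_i=0$ if $x_i=y_i$. Choose nonnegative unary costs with $f_i(x_i)-f_i(y_i)=d_i$, and make all other labels prohibitively expensive.

An affordable $\alpha$-expansion changes only variables of $y^{-1}(\alpha)$, so the greedy inequalities give (3) at $x$. Equality on each block gives $E(x)-U(y)=\Delta(x,y)=\tau(f,u)f(y)$. □

Definition 2 and the inequalities $\Delta(x,y)\le\tau f(y)$ are linear in $(u,\tau)$, so a linear program finds the best rule.

The rules of [12] also satisfy $u_{x,\alpha}(\{i\})\le f^{\max}$. Submodularity then gives $\Delta(x,y)\le f(x)+k(f^{\max}-f(x))\le kf^{\max}$, which recovers their ratio.

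### 3.2. Rounding matches every rule

**Definition 4.** *$\gamma(f)$ is the least $\rho$ such that $\mathbb E f(X)\le\rho\,\mathbb E_{y\sim\mu}f(y)$ for every distribution $\mu$ on labelings of $C$, where $X$ rounds the marginals of $\mu$.*

Point masses show that $\gamma(f)\ge1$. Rounding preserves the expected unary cost, so it is a $\max_C\gamma(f_C)$-approximation relative to the local LP.

**Theorem 5.** *For any number of labels, every weakly associative $f$ and every rule $u$ satisfy $\gamma(f)\le\tau(f,u)$.*

*Proof.* Inserting an independent round at the start of the rounding changes its output from $X$ to $X[S_{\alpha,\theta}\leftarrow\alpha]$. These two labelings therefore have the same law. Hence

$$\begin{aligned}
0&=\mathbb E_X\sum_\alpha\big[\mathbb E_\theta f(X[S_{\alpha,\theta}\leftarrow\alpha])-f(X)\big]\\
&\le\mathbb E_X\sum_\alpha\big[\mathbb E_\theta\, u_{X,\alpha}(S_{\alpha,\theta})-f(X)\big]\\
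&\le\mathbb E_X\mathbb E_{y\sim\mu}\sum_\alpha\big[u_{X,\alpha}(y^{-1}(\alpha))-f(X)\big]\\
&\le\tau(f,u)\,\mathbb E_{y\sim\mu}f(y)-\mathbb E f(X).
\end{aligned}$$

The third line is Lovász's inequality, applied with $X$ fixed. □

### 3.3. Two labels

From now on $\mathcal L=\{0,1\}$, and we identify a labeling with its set of ones. Thus $g(\emptyset)=g(C)=0$, and $g$ is positive elsewhere.

Put $p_i=\mu_i(1)$. If $p_i\ge p_j$, every 1-round that reaches $j$ also reaches $i$, and every 0-round that reaches $i$ also reaches $j$. So $X$ is always a level set of $p$. A distribution on a chain is determined by its marginals, so $X$ has the law of $\{i:p_i\ge\theta\}$. Trying all thresholds makes the algorithm deterministic.

**Lemma 6.** *For $\rho>0$, the following are equivalent.*

1. *$\gamma(g)\le\rho$.*
2. *Sorting a list of sets multiplies its total cost by at most $\rho$.*
3. *Every maximal chain has a vector $\phi$ with $\phi(T)\ge g(T)$ on the chain and $\phi(S)\le\rho g(S)$ for all $S\subseteq C$.*

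*Proof.* For 1 ⇒ 2, take $\mu$ uniform on the list. The threshold set is then uniform on the sorted list.

For 2 ⇒ 3, suppose that some chain has no such vector. By Farkas' lemma there are $a_S\ge0$, and $b_T\ge0$ supported on the chain, with

$$\sum_Sa_S\mathbf 1_S=\sum_Tb_T\mathbf 1_T,\qquad \rho\sum_Sa_Sg(S)<\sum_Tb_Tg(T).$$

The equation defines a rational cone, so we may take $a$ and $b$ integral. The list with $a_S$ copies of each $S$ sorts into $b_T$ copies of each nonempty $T$, together with empty sets. This contradicts condition 2.

For 3 ⇒ 1, take a maximal chain that contains all threshold sets. Since $X$ and $\mu$ have the same marginals, $\mathbb Eg(X)\le\mathbb E\phi(X)=\mathbb E_\mu\phi\le\rho\,\mathbb E_\mu g$. □

This proves (2), and shows that $\gamma(g)$ is the largest value among $k!$ explicit linear programs.

### 3.4. Integrality gap and hardness

Let $\mathrm{MRF}(g)$ be problem (1) with every clique term a nonnegative multiple of $g$, applied to an ordered tuple of $k$ distinct variables. An **extended instance** may also have weighted Potts edges and tuples with repeated variables. Its LP treats the positions of a tuple as distinct.

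**Lemma 7.** *An extended instance can be converted in polynomial time into an instance of $\mathrm{MRF}(g)$ with the same optimum and no larger LP value.*

*Proof.* Replace each variable $v$ by copies $v^1,\dots,v^k$, and put its unary term on $v^1$. Tie the copies with one clique, heavy enough that they agree in every optimum. Use the $i$th copy in position $i$ of each tuple.

Replace a Potts edge $vw$ of weight $c$ by the cliques $(v^1,w^2,\dots,w^k)$ and $(w^1,v^2,\dots,v^k)$, each of weight $c/(g(\{1\})+g(C\setminus\{1\}))$. Labelings whose copies agree keep their cost. LP solutions carry over at the same cost, with the copies perfectly correlated in the tying cliques and in the edge cliques. □

Our gap instance places the variables on a line. A labeling with a single jump pays for the sorted list, but one with several nearby jumps might pay less. We therefore repeat the cliques at many scales. At most scales, any small collection of jumps looks like a few isolated ones.

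**Lemma 8.** *Suppose that $S_1,\dots,S_m$ has total cost $A>0$ and that its sorted list has total cost $H>0$. For every integer $M\ge\max(m,3)$, some extended instance has LP value at most $A+3H/M$ and optimum at least $(1-1/M)^2H$.*

*Proof.* Let $y=\sum_j\mathbf 1_{S_j}$, so that $T_t=\{i:y_i\ge t\}$. The **scales** are the numbers $d=M^{3r+2}$ for $r=0,\dots,M^2-1$. Set $D=M^{3M^2}$ and $N=MD$, so that $md\le D$ at every scale. The instance has variables $0,\dots,N$ and the following terms.

* There is a unary cost $H$ for $x_0=1$, and another for $x_N=0$.
* For $1\le p\le N$, there is a Potts edge $(p-1,p)$. Its weight is $H$ if $p\le D$ or $p>N-D$, and $H/M$ otherwise.
* For each scale $d$ and each $0\le p\le N-md$, there is a clique on $(p+dy_i)_{i\in C}$ with weight $1/(M^2d)$.

For the LP, give variable $p$ the marginal $p/N$. Each edge can then be cut with probability $1/N$, so the edges cost at most $2DH/N+H/M=3H/M$.

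On clique $(p,d)$, choose each $S_j$ with probability $d/N$, the set $C$ with probability $p/N$, and $\emptyset$ otherwise. This has the required marginals, and the expectation of $g$ is $dA/N$. There are $M^2$ scales with at most $N$ cliques each, so the cliques cost at most $A$.

For the optimum, it suffices to consider a labeling of energy less than $H$. Such a labeling is 0 on $[0,D]$ and 1 on $[N-D,N]$. It has fewer than $M$ **jumps**, meaning positions $p$ with $x_{p-1}\ne x_p$.

Call $d$ **good** if no distance between consecutive jumps lies in $(d/M^2,Md]$. These intervals are disjoint for different scales, so at least $M^2-M$ scales are good.

Fix a good $d$, and divide the jumps into clusters at the gaps longer than $Md$. Each cluster spans at most $d/M$. The labeling starts at 0 and ends at 1, so some cluster, with first jump $a$ and last jump $b$, has $x_{a-1}=0$ and $x_b=1$. Then $x$ is 0 on $[a-md,a-1]$ and 1 on $[b,b+md]$. Both intervals lie in $[0,N]$.

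For $1\le t\le m$, consider the integers $p$ with

$$p+d(t-1)<a\qquad\text{and}\qquad b\le p+dt.$$

There are $d-(b-a)\ge(1-1/M)d$ of them, and different values of $t$ give disjoint ranges. Each such $p$ indexes a clique inside $[a-md,b+md]$ whose set of ones is exactly $T_t$. So scale $d$ contributes at least $(1-1/M)H/M^2$. Summing over the good scales gives the bound. □

**Theorem 9.** *Fix a rational, weakly associative binary clique function $g$. Then $\mathrm{MRF}(g)$ has a deterministic polynomial-time $\gamma(g)$-approximation, and the supremum of its integrality gaps is $\gamma(g)$. Under the Unique Games Conjecture, approximation within any constant $1\le\rho<\gamma(g)$ is NP-hard.*

*Proof.* Threshold rounding gives the algorithm and bounds the gap from above. By Lemma 6, $H/A$ can be arbitrarily close to $\gamma(g)$. Lemmas 7 and 8, with $M\to\infty$, then give gaps that approach $\gamma(g)$.

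Apply Theorem 1 to the set consisting of $g/\max g$, the Potts term and the two unary indicators. Lemma 7 converts the resulting hard instances to $\mathrm{MRF}(g)$. □

For a finite family of clique functions, the threshold is therefore the largest $\gamma$ in the family. The theorem also holds for weighted hypergraph $s$–$t$ cut: replace the unary terms by Potts edges to the terminals, and apply Lemma 7.

The SoS flow program of [12, 16] maximizes $\sum_i\phi_{s,i}$ subject to

$$\phi_{s,i}\le f_i(0),\quad\phi_{i,t}\le f_i(1),\quad\phi_{s,i}=\phi_{i,t}+\sum_{C\ni i}\phi_{C,i},\quad\phi_C(S)\le f_C(S)\ \ \forall S\subseteq C.$$

This program is meaningful without submodularity.

**Corollary 10.** *Over instances of $\mathrm{MRF}(g)$ with positive optimum, the supremum of minimum energy divided by maximum flow is $\gamma(g)$.*

*Proof.* The dual program minimizes

$$\sum_i\big[f_i(1)p_i+f_i(0)(1-p_i)\big]+\sum_{C,S}a_{C,S}f_C(S)$$

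over $p\in[0,1]^{\mathcal V}$ and $a\ge0$ with $\sum_Sa_{C,S}\mathbf 1_S=p_C$. By condition 3 of Lemma 6, thresholding $p$ loses at most a factor $\gamma(g)$. Every local LP solution is feasible for this dual at the same cost, so Theorem 9 gives the lower bound. □

## 4. Evaluation of Upper Bounds

We can now measure upper bounds against the optimal ratio. All clique functions in this section are binary and weakly associative.

**Definition 11.** *$\sigma(g)$ is the least $\rho$ for which some submodular $u$ satisfies $g\le u\le\rho g$.*

Replacing $g$ by this $u$ and computing one SoS flow gives a $\sigma(g)$-approximation. By Lovász's inequality, $\mathbb Eg(X)\le\mathbb Eu(X)\le\mathbb E_\mu u\le\sigma(g)\,\mathbb E_\mu g$, so $\gamma(g)\le\sigma(g)$. The next proposition shows that the loss $\sigma(g)$ actually occurs.

**Proposition 12.** *Let $u\ge g$ be submodular, with $u(\emptyset)=u(C)=0$. There is an MRF with one clique $g$, Potts edges and unary terms in which the all-zero labeling minimizes the energy with $u$ in place of $g$, yet costs at least $\sigma(g)$ times the optimum. For every rule, SoSPD likewise has a fixed point of ratio at least $\sigma(g)$.*

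*Proof.* Some set $O\ne\emptyset,C$ has $u(O)\ge\sigma(g)g(O)$. Tie $O$ together with heavy Potts edges, and pin $C\setminus O$ to 0 with heavy unary terms. Charge $u(O)$ for label 0 at one variable of $O$.

Only $\emptyset$ and $O$ avoid the heavy terms. Both have upper-bounded energy $u(O)$, while their true energies are $u(O)$ and $g(O)$. For SoSPD, take $u=u_{\mathbf 0,1}$. □

A binary Potts edge has $\gamma=1$, so rounding still achieves $\gamma(g)$ on these instances.

### 4.1. Where nothing is lost

**Proposition 13.** *If $k\le3$, or if $g(S)$ depends only on $|S|$, then $\sigma(g)=\gamma(g)$.*

*Proof.* For $k\le3$, let $u(S)$ be the maximum of $\phi(S)$ over vectors with $\phi(C)=0$ and $\phi\le\gamma(g)g$ on all sets. Lemma 6 gives $g\le u\le\gamma(g)g$. Two incomparable sets $A,B$ have $A\cap B=\emptyset$ or $A\cup B=C$. So on one of $A\cap B$ and $A\cup B$ the function $u$ vanishes, and on the other every admissible $\phi$ takes the value $\phi(A)+\phi(B)$. Hence $u$ is submodular.

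Now let $g(S)=w_{|S|}$. As in [4], use the least concave majorant $\bar w$ of $w$, which gives $\sigma(g)\le\max_{0<j<k}\bar w_j/w_j$. If $\bar w_j>w_j$, then $\bar w_j=(1-p)w_a+pw_b$ for some $a<j<b$, where $p=(j-a)/(b-a)$.

Fix sets $A\subset B$ of sizes $a$ and $b$, and let $\mu$ be uniform on the $j$-sets between them. Rounding returns $B$ with probability $p$ and $A$ otherwise, so $\gamma(g)\ge\bar w_j/w_j$. □

### 4.2. A 2 × 2 patch

Number the pixels so that the diagonals are $\{1,2\}$ and $\{3,4\}$. For $s,t\ge1$, let $g$ charge 1 for a straight boundary (two adjacent pixels), $s$ for a corner (one or three pixels), and $2st$ for a checkerboard. Rounding pays the larger of two violations of submodularity, while an upper bound pays their product.

**Proposition 14.** *This function has $\gamma(g)=\max(s,t)$ and $\sigma(g)=st$.*

*Proof.* Sorting $\{1,3\},\{1,4\}$ gives ratio $s$, and sorting $\{1\},\{2\}$ gives ratio $t$.

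For the matching upper bound we use condition 3 of Lemma 6. If the middle set of a maximal chain is an adjacent pair, let $\phi$ be $s$ on the first element added, $-s$ on the last, and 0 elsewhere. If it is a diagonal, let $\phi$ be $st$ on that diagonal and $-st$ on the other. In both cases $\phi\ge g$ on the chain. On all sets, $\phi\le sg$ in the first case and $\phi\le tg$ in the second.

Any submodular $u\ge g$ that vanishes on $\emptyset$ and $C$ satisfies

$$\begin{aligned}u(13)+u(14)+u(23)+u(24)&\ge u(1)+u(134)+u(2)+u(234)\\&\ge u(12)+u(34)\ge4st.\end{aligned}$$

So $\sigma(g)\ge st$. Potts edges of weight $st/2$ on the four adjacent pairs attain this value. □

### 4.3. Large cliques

For fixed $k$, the loss is never more than quadratic. The proof combines the separation of pairs used in [7] with the ellipsoidal approximation of [13].

**Theorem 15.** *Every weakly associative binary clique function satisfies $\sigma(g)\le(k-1)^{3/2}\gamma(g)^2$.*

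*Proof.* Write $\gamma=\gamma(g)$. For $i\in C$, define the convex body

$$K_i=\Big\{z\in\mathbb R^{C\setminus\{i\}}:\ \sum_{j\notin A}|z_j|\le g(A)\ \text{ for all }A\ni i\Big\}.$$

For $S\ni i$, let $m_i(S)=\max_{z\in K_i}z(C\setminus S)$. Clearly $m_i(S)\le g(S)$.

Suppose that $i\in S\ne C$. By LP duality, $m_i(S)=\sum_{A\ni i}a_Ag(A)$ for some $a\ge0$ with $\sum_{A\not\ni j}a_A\ge1$ for every $j\notin S$. Put $y=\sum_Aa_A\mathbf 1_A$ and $Y=\sum_Aa_A$. Definition 4, applied to $a/Y$, gives

$$\int_0^Yg(\{j:y_j\ge t\})\,dt\le\gamma\,m_i(S).$$

For $Y-1<t\le Y$, the level set contains $i$ and lies in $S$. One of these sets, say $A_i$, therefore has $g(A_i)\le\gamma m_i(S)$. The sorted list of $(A_i)_{i\in S}$ begins with $S$, so

$$g(S)\le\gamma^2\sum_{i\in S}m_i(S). \tag{4}$$

By John's theorem, the unique largest ellipsoid $\mathcal E$ in the symmetric body $K_i$ satisfies $K_i\subseteq\sqrt{k-1}\,\mathcal E$. Since $K_i$ is invariant under sign changes, $\mathcal E$ is axis-aligned. Let $c_{ij}$ be its squared semi-axes, and put

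$$h_i(S)=[i\in S]\Big(\sum_{j\notin S,\ j\ne i}c_{ij}\Big)^{1/2}.$$

Then $h_i(S)\le m_i(S)\le\sqrt{k-1}\,h_i(S)$ for $S\ni i$.

The function $h_i$ is submodular. Second differences that involve $i$ are nonpositive because the square root decreases as $S$ grows, and the others are nonpositive by concavity. By (4), the submodular function $u=\gamma^2\sqrt{k-1}\sum_ih_i$ is at least $g$. At any set, at most $k-1$ of the $h_i$ are nonzero, and each is at most $g$. Hence $u\le(k-1)^{3/2}\gamma^2g$. □

Finally, the square and a nearly linear factor in $k$ can occur together. Our construction starts from the maximum column load, which is known to be far from submodular [3]. The lower bound uses the correlation-gap argument of [2]. The additional work is to keep $\gamma$ small.

**Theorem 16.** *For every integer $m\ge2$ and all reals $0<q<1$ and $r\ge1$, there is a weakly associative binary clique function on $k=2m^2$ variables with*

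$$\gamma(g)\le\frac r{(1-q)^2},\qquad\sigma(g)\ge\frac{r^2m^{2q}}{20\log_2^2(6m)}.$$

*Proof.* Let $C$ consist of two $m\times m$ arrays $L$ and $R$. Describe a set $S$ by the pair $A=S\cap L$, $B=R\setminus S$. The **load** of a subset of an array is its largest number of elements in one column. Write $a,b$ for the loads of $A,B$. Call $S$ a **peak** if each of $A$ and $B$ is exactly one full column.

With $W=m^{2q}$ and $\lambda=r-1$, let $g=g_0+\lambda g_1+\lambda^2g_2$, where

$$g_0=(ab)^q+[S\ne\emptyset,C],\qquad g_1=W\max\Big(0,\frac{a+b}m-1\Big),\qquad g_2=W\,[S\text{ is a peak}].$$

We have $g_1\le g_0$, because $(a+b)/m-1\le ab/m^2\le(ab/m^2)^q$. It follows that $g$ is weakly associative.

*The bound on $\gamma$.* Fix a maximal chain. Its sets $A$ form a maximal chain in $L$. For $1\le s\le m$, let $D_s$ be the $s$ elements of one column that are present when the load first reaches $s$. Put $\delta_s=s^q-(s-1)^q$ and $\delta_{m+1}=0$, and define

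$$\ell(A)=\sum_{s=1}^m(\delta_s-\delta_{s+1})\,|A\cap D_s|.$$

The coefficients are nonnegative. Every $A$ satisfies

$$\ell(A)\le\sum_s(\delta_s-\delta_{s+1})\min(s,a)=a^q.$$

A set on the chain contains $D_1,\dots,D_a$, so there $\ell(A)\ge a^q-a\delta_{a+1}\ge(1-q)a^q$. Construct $\ell'$ in the same way from the sets $B$, reading the chain backwards.

The function $h(S)=\ell(A)\ell'(B)+[S\ne\emptyset,C]$ is submodular, since its first term is a directed cut function and its second is a hyperedge cut. It satisfies $h\le g_0$ everywhere and $h\ge(1-q)^2g_0$ on the chain. Let $\phi_0$ be the greedy vector of $h/(1-q)^2$ for this chain. Then $\phi_0\le g_0/(1-q)^2$ everywhere, and $\phi_0\ge g_0$ on the chain.

All peaks have the same size, so the chain contains at most one. If it contains none, put $\phi_1=0$. If it contains the peak $(A^*,B^*)$, put

$$\phi_1(S)=\frac Wm\big(|S\cap A^*|-|S\cap B^*|\big)=\frac Wm\big(|A\cap A^*|+|B\cap B^*|-m\big).$$

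Chain sets below the peak avoid $B^*$, and those above it contain $A^*$. In either case, then, $\phi_1\ge g_2$ on the chain and $\phi_1\le g_1$ everywhere.

The vector $\phi=r\phi_0+\lambda^2\phi_1$ is therefore at least $g$ on the chain. On all sets,

$$\phi\le\frac r{(1-q)^2}\,g_0+\lambda^2g_1\le\frac r{(1-q)^2}\,g.$$

Lemma 6 gives the bound on $\gamma$.

*The bound on $\sigma$.* Let $u$ be submodular with $g\le u\le\sigma g$, and write it as $u(A,B)$. In each argument separately it is nonnegative and submodular, hence subadditive.

Let $A$ and $B$ contain each element of their arrays independently with probability $1/m$. One column at a time, replace the random subset by the whole column with probability $1/m$ and by $\emptyset$ otherwise. By Lovász's inequality, this does not increase $\mathbb Eu$. Afterwards, each of $A$ and $B$ is independently a single column with probability $(1-1/m)^{m-1}\ge1/e$. The original random pair thus satisfies

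$$\mathbb Eu(A,B)\ge e^{-2}(1+\lambda+\lambda^2)W\ge\tfrac34e^{-2}r^2W. \tag{5}$$

On the other hand, $g\le2$ whenever both loads are at most 1. Partition $A$ into $\max(a,1)$ sets of load at most 1, and do the same for $B$. Subadditivity gives $u(A,B)\le2\sigma(a+1)(b+1)$.

Summing over columns, $\mathbb E2^a\le m(1+1/m)^m\le em$. Jensen's inequality then gives $\mathbb E(a+1)\le\log_2(6m)$. By independence, $\mathbb Eu(A,B)\le2\sigma\log_2^2(6m)$. Comparing this with (5), and using $8e^2/3<20$, completes the proof. □

Taking $r=1$ and $q=1-(1+\varepsilon)^{-1/2}$ gives $\gamma\le1+\varepsilon$ and $\sigma\ge k^{q-o(1)}$. Taking $q=1-1/\log_2m$ with $m\ge4$ gives $\sigma=\Omega(\gamma^2k/\log^6k)$, and Theorem 15 shows that $\gamma\to\infty$ as $r\to\infty$. The costs can be made rational while changing both ratios by an arbitrarily small factor. This completes Table 1.

Two questions remain open. The correct exponent of $k$ in Theorem 15 lies between $1$ and $3/2$. With three or more labels, rounding matches every rule, but we have not determined the optimal ratio.
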